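# Anytime Adversarial Constraints under Partial Observability: The Optimal Violation Exponent of Every Safety Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Under anytime adversarial constraints, an adversary chooses a new cost in each of $K$ episodes, and violations may not cancel across episodes. Existing guarantees assume that the state is observed and that safety means a nonpositive expected cost. We remove both assumptions. We determine the optimal exponent of $K$ in the strong violation for every monotone criterion on the law of the episode cost, in MDPs and in hindsight-observable and revealing POMDPs. The exponent is always $0$, $1/2$, $2/3$ or $1$. It is below $1$ exactly when the criterion is closed under mixtures, so chance constraints can be enforced and CVaR constraints cannot. Almost-sure constraints cost polylogarithmically many unsafe episodes if the states are disclosed after each episode, but order $\sqrt K$ in one-step revealing POMDPs. One algorithm attains all the upper bounds with the optimal regret exponent. It needs no knowledge of the dynamics, no safe policy and no Slater condition.

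## 1 Introduction

An agent that drives a car or defends a network must respect safety requirements while it learns, and these requirements change from run to run. Zhu et al. (2025) model this as a constrained MDP (CMDP) with *anytime adversarial constraints*. Each cost is revealed after its episode, and the benchmark is the best policy that is safe in every episode. Their algorithm OMDPD has $\tilde O(\sqrt K)$ regret and strong violation without Slater's condition.

Two assumptions limit that model. The first is that the agent sees the state, and Zhu et al. leave partial observability open. The second is that safety is an expectation, which lets cancellation return inside an episode. A learner that alternates between policies of cost $-1$ and $+1$ has strong violation $K/2$. If it chooses between them by a fair coin, its strong violation is zero, although half of its episodes are still unsafe. Chance, conditional value-at-risk (CVaR) and almost-sure constraints are designed to exclude this.

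Zhu et al. ask for minimal assumptions and for the bottlenecks behind the $\sqrt K$ rate. We take these questions up in the following form.

**RQ1:** Which notions of safety can be enforced against an adversary?

**RQ2:** How much violation is unavoidable, and how does it depend on what the agent observes?

| Safety criterion | MDP or hindsight POMDP | One-step revealing POMDP | Multi-step revealing POMDP |
|---|---|---|---|
| Almost sure | $\mathrm{polylog}\,K$ | $\sqrt K$ | $K^{2/3}$ |
| Any other criterion closed under mixtures (expectation, chance, entropic) | $\sqrt K$ | $\sqrt K$ | $K^{2/3}$ |
| Not closed under mixtures (CVaR) | $K$ | $K$ | $K$ |

*Table 1: Optimal strong violation, up to logarithms, among bounds polynomial in the model size. To our knowledge, earlier work on anytime adversarial constraints in RL treats only expectations in fully observed models.*

Our contributions are as follows.

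- We prove the classification in Table 1, with upper and lower bounds that match in the exponent.
- We give **L**aw-**S**pace **M**irror **D**escent (LSMD), which attains the first two rows against adaptive costs and rewards and history-dependent benchmarks. In the first column, the total squared Hellinger distance from its cost laws to the safe set is polylogarithmic in $K$.
- We identify a bottleneck specific to partial observability. Ordinary episodes can imitate every near miss, so that the only rare event the learner can recognize is an uninformative accident. This accounts for the jump from $\mathrm{polylog}\,K$ to $\sqrt K$ in the first row.

## 2 More Related Work

**Adversarial constraints.** OMDPD builds on Sinha and Vaze (2024). Yu, Wei and Lee (2026) obtain $\tilde O(\sqrt K)$ regret and strong violation in linear CMDPs. Sinha and Vaze (2025) obtain $\tilde O(K^{1-b})$ violation for experts at the price of an additional $K^b$ regret. Our restart rule avoids that price.

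**Partial observability.** Liu et al. (2022) and Chen, Bai and Mei (2023) analyze optimistic maximum likelihood in revealing POMDPs. Chen et al. (2023) prove an $\Omega(K^{2/3})$ regret bound in the multi-step case. Lee et al. (2023) study hindsight observability. These works have no constraints. Zaccaria et al. (2026) study a POMDP with a fixed expectation constraint. Our estimation argument for revealing POMDPs follows Liu et al., and our $K^{2/3}$ instance adapts the idea of Chen et al.

**Other criteria.** Fixed chance and CVaR constraints are studied by Chow et al. (2017), and fixed almost-sure constraints by Castellano et al. (2023) and McMahan and Zhu (2024). Convexity under mixtures also arises in the dynamic consistency of risk measures (Weber, 2006) and in conformal risk control (arXiv:2612.14483).

## 3 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$, and $\delta_x$ for a point mass. Let $d_{TV}$ be total variation distance and $d_H^2(P,Q)=1-\sum\sqrt{PQ}$. We use

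$$d_H^2\le d_{TV}\le\sqrt2\,d_H,\qquad 2d_H^2\le \mathrm{KL}.\tag{1}$$

The function $d_H$ is a metric. Both $d_{TV}$ and $d_H^2$ are jointly convex and contract under maps. The symbol $\tilde O$ hides logarithms of the model size, $K$ and $1/\delta$.

**Environment.** A POMDP has $S$ states, $O$ observations, $A$ actions and horizon $H$. It draws $s_1\sim\mathbb T_0$, $o_h\sim\mathbb O_h(\cdot|s_h)$ and $s_{h+1}\sim\mathbb T_{h,a_h}(\cdot|s_h)$. We regard these kernels as column-stochastic matrices. Together they have at most

$$D=H(S^2A+SO)$$

entries. A deterministic policy $\sigma$ maps $(o_1,a_1,\dots,o_h)$ to $a_h$, and a policy $\pi$ is a mixture of deterministic policies. After an episode the learner holds a *record* $z$. Its law in model $M$ is $P_M^\pi$, and the true model $M^*$ is unknown. There are two kinds of observation model.

- **Hindsight.** The record contains the observations, the actions and the states, which are disclosed when the episode ends. The kernels are arbitrary.
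- **$m$-step revealing.** The record contains only observations and actions. Let column $s$ of $\mathbb W_h$ be the law of the window $(o_h,a_h,\dots,o_{h+m-1})$, given $s_h=s$ and uniform actions. For $h\le H-m+1$, the matrix $\mathbb W_h$ has a left inverse with $\|\mathbb W_h^+\|_{1\to1}\le1/\gamma$. The learner knows $m$ and $\gamma$. Decreasing $\gamma$ if necessary, we assume $\gamma\le A^{1-m}$.

An MDP is both a hindsight model and a one-step revealing model with $\gamma=1$.

**Safety criteria.** A *criterion* is a set $\mathcal C$ of finitely supported laws on $[-1,1]$ with three properties:

1. If $\nu\in\mathcal C$ stochastically dominates $\mu$, then $\mu\in\mathcal C$.
2. $\delta_x\in\mathcal C$ if and only if $x\le0$.
3. If $d_{TV}(\mu,\mathcal C)=0$, then $\mu\in\mathcal C$.

It is *convex* if it is closed under mixtures. The violation of a law $\mu$ is $d_{TV}(\mu,\mathcal C)$, the probability mass that must be moved to make it safe. The main examples are these.

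- *Expectation*, $\mathbb EX\le0$, is convex. Its violation lies between $[\mathbb EX]^+/2$ and $[\mathbb EX]^+$. For the upper bound, mix $\mu$ with $\delta_{-1}$.
- *Chance*, $\Pr(X>0)\le\alpha<1$, is convex, with violation $[\Pr(X>0)-\alpha]^+$. The case $\alpha=0$ is the *almost-sure* criterion $\mathcal C_{\rm as}$.
- *Entropic risk*, $\mathbb Ee^{tX}\le1$ with $t>0$, is convex.
- *CVaR* requires the top $\alpha$-fraction of $X$ to have nonpositive mean, where $0<\alpha<1$. It is not convex. It accepts $\delta_0$ and $\nu=\frac\alpha2\delta_1+(1-\frac\alpha2)\delta_{-1}$, but $\alpha\delta_0+(1-\alpha)\nu$ has CVaR $(1-\alpha)/2$.

**Protocol.** In episode $k$ the learner announces a policy $\pi_k$. The adversary sees it and the past, and chooses a cost $X_k(z)\in[-1,1]$ and a reward $R_k(z)\in[0,1]$. The episode is then run, and both functions are revealed.

Let $P_k=P_{M^*}^{\pi_k}$, and let $\mu_k$ be the law of $X_k$ under $P_k$. Let $\Pi^*$ be the set of policies under which the law of every $X_k$ lies in $\mathcal C$. As in Zhu et al., we assume $\Pi^*\ne\emptyset$. Define

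$$\mathrm{Regret}(K)=\sup_{\pi\in\Pi^*}\sum_k\big(\mathbb E_{P^\pi_{M^*}}R_k-\mathbb E_{P_k}R_k\big),\qquad \mathrm{Violation}(K)=\sum_k d_{TV}(\mu_k,\mathcal C).$$

Their adversarial model is the case $o_h=s_h$, with the expectation criterion and $X_k=\frac1H\sum_hd_{k,h}(s_h,a_h)$. To include their unknown stochastic rewards, round each observed reward randomly to a bit, append the bit to the next state, and let $R_k$ average the bits. This doubles $S$ and adds one step.

## 4 Main Algorithm

### 4.1 Optimistic Estimates

Fix $\delta\in(0,1)$. Partition the parameter space into cubes of side at most $\delta/(2KH(S+O))$. Choose one admissible model from each cube that contains one. This gives a finite class $\mathcal M$ with $\ln|\mathcal M|=\tilde O(D)$.

In the hindsight case, index the conditional distributions of a model by $i$. Distribution $M_i$ has $J_i\in\{S,O\}$ outcomes, and $\sum_iJ_i\le D$. Let $n_k(i)$ and $\hat p_{k,i}$ be its sample count and empirical law before episode $k$. With $\iota=\ln(4D(K+1)^2/\delta)$, set

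$$\mathcal B_k=\{M\in\mathcal M:\ n_k(i)\,\mathrm{KL}(\hat p_{k,i}\|M_i)\le J_i\iota\ \text{ for all sampled } i\}.$$

In the revealing case, let $\mathcal B_k$ contain the models whose log-likelihood on the earlier records is within $\beta=\ln(4|\mathcal M|/\delta)$ of the maximum over $\mathcal M$.

Our candidate set is a polytope of joint laws of a model and a record:

$$\mathcal Q_k=\mathrm{conv}\{\delta_M\otimes P_M^\sigma:\ M\in\mathcal B_k,\ \sigma\text{ deterministic}\}.$$

It replaces the occupancy polytope of Zimin and Neu (2013) and Rosenberg and Mansour (2019). Let $U_k\in\mathcal Q_k$ correspond to a uniform model in $\mathcal B_k$ and uniform actions.

### 4.2 Surrogate Objective Function

Let $g_k(Q)$ be the total variation distance from the law of $X_k$ under $Q$ to $\mathcal C$. It is continuous in $Q$, and convex when $\mathcal C$ is convex. After episode $k$ we compute

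$$Q_k'\in\arg\min_{Q\in\mathcal Q_{k+1}}\ \mathrm{KL}(Q\|Q_k)+g_k(Q)-\eta\,\mathbb E_QR_k.\tag{2}$$

The size of this correction is

$$\ell_k=\min\{1,\ \mathrm{KL}(Q_k'\|Q_k)+g_k(Q_k')\}.$$

### 4.3 Mirror Descent with Restarts

We will show that the corrections can accumulate only when the laws $Q'_k$ earn more than the benchmark. That surplus pays for a restart with half the weight on reward.

Let $L=\ln|\mathcal M|+H\ln A+1$. Set $\xi=K^{-1/3}$ in revealing models with $m\ge2$, and $\xi=0$ otherwise. Let $\sigma^{(i)}$ follow $\sigma$ before step $i$ and act uniformly from step $i$ on.

**Algorithm 1 (LSMD).** Start with $Q_1=U_1$, $\eta=1$ and $\lambda=0$. For $k=1,\dots,K$:

1. Write $Q_k$ as a mixture of laws $\delta_M\otimes P_M^\sigma$, and privately draw $(M_k,\sigma_k)$ from the mixture weights.
2. With probability $1-\xi$, run $\sigma_k$. Otherwise run $\sigma_k^{(i)}$ for a uniform $i\in[H]$. The announced $\pi_k$ is the resulting mixture.
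3. Update $\mathcal B_{k+1}$, solve (2), and add $\ell_k$ to $\lambda$.
4. If $\lambda<3L$, set $Q_{k+1}=Q_k'$. Otherwise start a new phase: set $Q_{k+1}=U_{k+1}$ and $\lambda=0$, and halve $\eta$.

If (2) has no finite solution, the learner acts arbitrarily. This does not happen on the good event defined below.

## 5 Main Result

Fix a criterion and an observation model. The *violation exponent* is the infimum of all $c\ge0$ for which some learner has expected violation at most $\mathrm{poly}(S,O,A,H,1/\gamma)\,K^c$ on every instance.

**Theorem 5.1.** *The violation exponent of every nonconvex criterion is $1$. For a convex criterion $\mathcal C$, it is:*

- *in MDPs and in hindsight models, $0$ if $\mathcal C=\mathcal C_{\rm as}$ and $1/2$ otherwise;*
- *in one-step revealing models, $1/2$;*
- *in $m$-step revealing models with fixed $m\ge2$, $2/3$.*

The lower bounds are in Section 6. The upper bounds follow from the next theorem with $\delta=1/(2K)$.

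**Theorem 5.2.** *Let $\mathcal C$ be convex. With probability at least $1-\delta$, the regret and the violation of LSMD are both at most*

$$\begin{cases}\tilde O\big(\sqrt{DK}\big)&\text{in hindsight models},\\ \tilde O\big(\gamma^{-2}SOAH\sqrt{DK}\big)&\text{in one-step revealing models},\\ \tilde O\big(\gamma^{-2}SOAH\sqrt{DH}\,K^{2/3}\big)&\text{in multi-step revealing models}.\end{cases}$$

*In hindsight models, moreover,*

$$\sum_{k}d_H^2(\mu_k,\mathcal C)=\tilde O(D).\tag{3}$$

These regret exponents are optimal even without constraints, by the usual bandit lower bound and by Chen et al. (2023).

**Remark 5.3 (Consequences of (3)).** For a chance constraint, let $p=\mu_k((0,1])$. If $p>\alpha$, then $(\sqrt p-\sqrt\alpha)^2\le2d_H^2(\mu_k,\mathcal C)$. Hence

$$\mathrm{Violation}(K)=\tilde O\big(\sqrt{\alpha DK}+D\big).$$

For $\alpha=0$, Lemma C.1 then shows that only $\tilde O(D)$ episodes are actually unsafe, with high probability.

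In the model and units of Zhu et al., Theorem 5.2 gives $\tilde O(\sqrt{S^2AH^3K})$, which is their leading term for dense transitions. Bound (3) adds that the *squared* violations sum to $\tilde O(S^2AH^3)$.

### 5.1 Sketch of the Theoretical Analysis

We separate estimation error from optimization error. Let $\mathbb E_k$ average over the draw of $(M_k,\sigma_k)$, and put

$$e_k=\mathbb E_k\,d_{TV}\big(P_{M_k}^{\sigma_k},P_{M^*}^{\sigma_k}\big),\qquad \bar e_k=\mathbb E_k\,d_H^2\big(P_{M_k}^{\sigma_k},P_{M^*}^{\sigma_k}\big).$$

The first lemma holds however the pairs are chosen, so the adversary's influence on them does not matter.

**Lemma 5.4 (Estimation error).** *Let $M^*\in\mathcal M$. Suppose that $(M_k,\sigma_k)$ is drawn by any adaptive rule with $M_k\in\mathcal B_k$, and that step 2 is followed. There is a good event, of probability at least $1-3\delta/4$, on which $M^*\in\mathcal B_k$ for all $k\le K+1$ and the following hold.*

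*(a) In hindsight models, $\sum_k\bar e_k=\tilde O(D)$.*

*(b) In revealing models, $\sum_ke_k=\tilde O(\gamma^{-2}SOAH\,\Lambda)$. Here $\Lambda=\sqrt{12\beta K}$ if $m=1$, and $\Lambda=\sqrt{12\beta KH/\xi}$ otherwise.*

The proof is in Appendix A. The second lemma is deterministic.

**Lemma 5.5 (Optimization error).** *Suppose that $\mathcal C$ is convex and $M^*\in\mathcal B_k$ for all $k\le K+1$. Let $Q^*=\delta_{M^*}\otimes P_{M^*}^{\pi^*}$ for a policy $\pi^*$ with $\sum_kg_k(Q^*)\le1$. Put $\rho_k=\mathbb E_{Q^*}R_k-\mathbb E_{Q_k'}R_k$. Then*

$$\sum_k\ell_k\le4L\log_2(2K),\qquad\sum_k\rho_k\le L.$$

### 5.2 Proof of Theorem 5.2

First suppose that $M^*\in\mathcal M$, and work on the good event. Let $\hat P_k$ be the law of the record under $Q_k$, and let $\hat\mu_k$ be the corresponding law of $X_k$. Joint convexity gives $d_{TV}(P_k,\hat P_k)\le e_k+\xi$. When $\xi=0$, it also gives $d_H^2(P_k,\hat P_k)\le\bar e_k$.

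By (1), the triangle inequality, and the fact that both distances are at most $1$,

$$d_{TV}(Q_k,Q_k')\le\sqrt{\ell_k},\qquad d_H^2(\hat\mu_k,\mathcal C)\le\min\{1,\ 2d_H^2(Q_k,Q_k')+2g_k(Q_k')\}\le2\ell_k.$$

Therefore

$$\mathrm{Violation}(K)\le\sum_k\big(e_k+\xi+2\sqrt{\ell_k}\big),\qquad \mathrm{Regret}(K)\le L+\sum_k\big(e_k+\xi+\sqrt{\ell_k}\big).$$

Lemma 5.5 and Cauchy–Schwarz give $\sum_k\sqrt{\ell_k}=\tilde O(\sqrt{DK})$. The additive $L$ can be replaced by $\min\{L,K\}\le\sqrt{LK}$, since regret is at most $K$. Lemma 5.4 and the inequality $e_k\le\sqrt{2\bar e_k}$ now give the three rates. In hindsight models, $d_H^2(\mu_k,\mathcal C)\le2\bar e_k+4\ell_k$, which proves (3).

For general $M^*$, let $M^\circ\in\mathcal M$ lie in the same cube. Coupling the $2H$ draws of an episode gives $d_{TV}(P^\pi_{M^*},P^\pi_{M^\circ})\le\delta/(4K)$ for every $\pi$. So the laws of the whole interaction differ by at most $\delta/4$. The good event defined with $M^\circ$ therefore has probability at least $1-\delta$ under $M^*$.

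Each $\pi^*\in\Pi^*$ satisfies the hypothesis of Lemma 5.5 in model $M^\circ$, so the bounds hold for the quantities computed in $M^\circ$. Returning to $M^*$ changes regret and violation by at most $1$. The sum in (3) at most doubles, plus $1$. ∎

### 5.3 Upper Bound of Optimization Error

*Proof of Lemma 5.5.* Every policy satisfies $P^{\pi}_{M^*}\le A^HP^{\rm unif}_{M^*}$. Hence $\mathrm{KL}(Q^*\|U_k)\le L-1$. Lemma C.2, applied to (2), gives

$$\ell_k+\eta\rho_k\le \mathrm{KL}(Q^*\|Q_k)-\mathrm{KL}(Q^*\|Q_k')+g_k(Q^*).$$

In particular, the divergences stay finite. Number the phases $I_0,I_1,\dots$, so that $\eta=2^{-j}$ in $I_j$. Telescoping within a phase yields

$$\sum_{k\in I_j}\ell_k+2^{-j}\sum_{k\in I_j}\rho_k\le L.\tag{4}$$

Suppose that $J$ phases are completed. A completed phase has $\sum\ell_k\ge3L$, so (4) gives $\sum_{I_j}\rho_k\le-2^{j+1}L$. Since $\rho_k\ge-1$ and $L\ge1$, this forces $2^J\le K$. There are thus at most $\log_2(2K)$ phases, and each has $\sum\ell_k\le3L+1\le4L$.

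The unfinished phase has $\sum\rho_k\le2^JL$ by (4). In total,

$$\sum_k\rho_k\le2^JL-\sum_{j<J}2^{j+1}L=2L-2^JL\le L.\tag{5}$$

This proves the lemma. ∎

**Remark 5.6 (Known model).** Zhu et al. also obtain constant regret when the model is accurately known and the reward is fixed. This extends to every convex criterion and every POMDP. Take $\mathcal B_k=\mathcal M=\{M^*\}$ and $\xi=0$, so that $L=H\ln A+1$. Then $\sum_kd_H^2(\mu_k,\mathcal C)\le8L\log_2(2K)$, with no dependence on $S$ or $O$. If $R_k\equiv R$, the terms $\mathbb E_{Q_k'}R-\mathbb E_{Q_k}R$ telescope to at most $1$ in each phase. By (5), the regret is at most $2L-2^JL+J+1\le2L$.

## 6 Lower Bounds

For $y\in(0,1]$, let $\theta(y)=\sup_{\nu\in\mathcal C}\nu([y,1])$. Properties 1 and 3 give

$$(1-\theta(y))\delta_{-1}+\theta(y)\delta_y\in\mathcal C,\qquad d_{TV}(\mu,\mathcal C)\ge\mu([y,1])-\theta(y).\tag{6}$$

Property 2 then gives $\theta(y)<1$. Every criterion contains $\mathcal C_{\rm as}$, so $\mathcal C\ne\mathcal C_{\rm as}$ implies $\theta(y)>0$ for some $y$.

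**Theorem 6.1.** *For every learner there are instances as follows. Each has zero reward, costs that are sums of per-step costs, and $\Pi^*\ne\emptyset$.*

*(a) Let $\theta=\theta(y)>0$ and $K\ge1/(1-\theta)$. In an MDP with $S=3$ and $A=H=2$, the expected violation is at least $\sqrt{\theta(1-\theta)K}/40$.*

*(b) Let $\mathcal C=\mathcal C_{\rm as}$, $H\ge6$ and $K\le4^{H-1}$. In a one-step revealing POMDP with $S=O=5$, $A=2$ and $\gamma=1/(6H)$, the expected violation is at least $\frac14\lfloor\sqrt K/1200\rfloor$.*

*(c) Let $K\le2^{H-12}$. In a two-step revealing POMDP with $S=8$, $O=6$, $A=3$ and $\gamma=1/15$, the expected violation is at least $(1-\theta(1))K^{2/3}/80$.*

*(d) Let $\mathcal C$ be nonconvex and $K<e^{(H-1)/8}$. In a known MDP with $A=2$, the violation is at least $c_{\mathcal C}K$ on every run. Both $S$ and $c_{\mathcal C}>0$ depend only on $\mathcal C$.*

The proof is in Appendix B. In (b)–(d) we can take $H=O(\log K)$, which makes every polynomial in the model size polylogarithmic in $K$. A two-step revealing model is also $m$-step revealing for $m>2$, by marginalizing the window. This completes the proof of Theorem 5.1.

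**Remark 6.2 (The last row is caused by the adversary).** Suppose that cost and reward are fixed and known, and that $\mathcal C$ is any criterion. In each episode, maximize the reward over $M\in\mathcal B_k$ and $\pi$, subject to violation at most $1/K$ in model $M$, and follow step 2. Regret and violation are then at most $O(1)+\sum_k(e_k+\xi)$, which Lemma 5.4 bounds. So a fixed CVaR constraint is learnable, while an adversarially changing one is not.

## 7 Conclusion

Closure under mixtures decides whether a safety criterion can be enforced against an adversary. The observation model then determines the violation exponent, except that almost-sure constraints become much cheaper when states are disclosed.

The results are statistical. LSMD takes exponential time, and we have not optimized the polynomial factors. Parts (b)–(d) of Theorem 6.1 cover $K$ up to an exponential in $H$, so they allow faster rates with exponential constants. Like Zhu et al., we assume that each cost function is revealed after its episode.

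## References

- Castellano, Min, Bazerque, Mallada (2023). Learning to act safely with limited exposure and almost sure certainty. *IEEE TAC*.
- Chen, Bai, Mei (2023). Partially observable RL with B-stability. *ICLR*.
- Chen, Wang, Xiong, Mei, Bai (2023), cited as Chen et al. Lower bounds for learning in revealing POMDPs. *ICML*.
- Chow, Ghavamzadeh, Janson, Pavone (2017). Risk-constrained reinforcement learning with percentile risk criteria. *JMLR*.
- Csiszár (1975). I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*
- Foster, Han, Qian, Rakhlin (2024). Online estimation via offline estimation. *NeurIPS*.
- Jayram (2009). Hellinger strikes back. *RANDOM*.
- Lee, Agarwal, Dann, Zhang (2023). Learning in POMDPs is sample-efficient with hindsight observability. *ICML*.
- Liu, Chung, Szepesvári, Jin (2022). When is partially observable reinforcement learning not scary? *COLT*.
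- McMahan, Zhu (2024). Anytime-constrained reinforcement learning. *AISTATS*.
- Rosenberg, Mansour (2019). Online convex optimization in adversarial Markov decision processes. *ICML*.
- Sinha, Vaze (2024). Optimal algorithms for online convex optimization with adversarial constraints. arXiv:2310.18955.
- Sinha, Vaze (2025). Beyond $\tilde O(\sqrt T)$ constraint violation for online convex optimization with adversarial constraints. arXiv:2505.06709.
- Weber (2006). Distribution-invariant risk measures, information, and dynamic consistency. *Math. Finance*.
- Yu, Wei, Lee (2026). Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927.
- Zaccaria, Jordan, Ni, Susto, Kamgarpour (2026). Finite-time guarantees for constrained reinforcement learning under partial observability. arXiv:2610.21548.
- Zhu, Yu, Lee, Liu, Wei (2025). An optimistic algorithm for online CMDPs with anytime adversarial constraints. *ICML*; arXiv:2505.21841.
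- Zimin, Neu (2013). Online learning in episodic Markovian decision processes by relative entropy policy search. *NeurIPS*.
- *A complete characterization of risk functionals for conformal risk control* (2026). arXiv:2612.14483.

## Appendix A. Proof of Lemma 5.4

### A.1 Hindsight models

Successive samples from $M_i^*$ are i.i.d., and there is at most one per episode. By the method of types, the empirical law $\hat p$ of the first $n$ samples satisfies

$$\Pr\big(n\,\mathrm{KL}(\hat p\|M_i^*)>J_i\iota\big)\le(n+1)^{J_i}e^{-J_i\iota}.$$

A union bound over $i$ and $n\le K$ shows that $M^*$ lies in every $\mathcal B_k$, except with probability $\delta/4$. In that case (1) and the triangle inequality give

$$d_H^2(M_i,M_i^*)\le \frac{2J_i\iota}{\max\{n_k(i),1\}}\qquad\text{for all } M\in\mathcal B_k.$$

Let $Y_{k,i}$ equal $1/\max\{n_k(i),1\}$ if episode $k$ samples distribution $i$, and $0$ otherwise. Lemma C.3, applied to the sequence $s_1,o_1,a_1,s_2,\dots$, gives

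$$\bar e_k\le20\iota\sum_iJ_i\,\mathbb E[Y_{k,i}\mid\text{past}].$$

Always $\sum_kY_{k,i}\le2+\ln K$. Apply Lemma C.1 to each $i$ with failure probability $\delta/(4D)$. This gives $\sum_k\bar e_k=O(D\iota^2)$.

### A.2 Revealing models

**Likelihood.** Let $Z_k(M)$ be the likelihood ratio of $M$ to $M^*$ before episode $k$, and put

$$\chi_j(M)=(1-\xi)\,d_H^2\big(P_M^{\sigma_j},P_{M^*}^{\sigma_j}\big)+\frac\xi H\sum_{i=1}^Hd_H^2\big(P_M^{\sigma_j^{(i)}},P_{M^*}^{\sigma_j^{(i)}}\big).$$

Given the past and $\sigma_j$, the square root of the likelihood ratio of episode $j$ has mean $1-\chi_j(M)$. So $Z_k(M)$ and $\sqrt{Z_k(M)}\exp\big(\sum_{j<k}\chi_j(M)\big)$ are nonnegative supermartingales starting at $1$.

By Ville's inequality, all of them stay below $e^\beta$, except with probability $\delta/2$. Then $M^*\in\mathcal B_k$ for all $k$. Every $M\in\mathcal B_k$ has $Z_k(M)\ge e^{-\beta}$, and hence

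$$\sum_{j<k}\chi_j(M)\le3\beta/2.\tag{7}$$

**Observable operators.** Add a step $0$ with a single state, observation and action, so that $\mathbb W_0=\mathbb O_0=1$. Put $G=H-m+1$. For $0\le h<G$ and $\tau_h=(o_0,a_0,\dots,o_h,a_h)$, define

$$F_h(o,a)=\mathbb W_{h+1}\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o|\cdot))\,\mathbb W_h^+,\qquad f_h(\tau_h)=F_h(o_h,a_h)\cdots F_0(o_0,a_0),$$

with $f_{-1}=1$. Stars denote the same objects for $M^*$.

Fix a deterministic $\sigma$, and sum only over histories whose actions agree with it. The inner factors $\mathbb W^+\mathbb W$ cancel. Thus $f_h(\tau_h)$ lists the joint probabilities of $\tau_h$ and the next window under $\sigma^{(h+1)}$. Put

$$v_h=(F_h-F_h^*)f_{h-1}^*,\qquad \mathcal E_h(M,\sigma)=\sum_{\tau_h}\|v_h\|_1,\qquad \Delta_h(M,\sigma)=\sum_{\tau_{h-1}}\|f_{h-1}-f_{h-1}^*\|_1.$$

The probability of a full trajectory is $A^{m-1}$ times the entry of $f_{G-1}$ at its last window. Moreover,

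$$f_{G-1}-f_{G-1}^*=\sum_hF_{G-1}\cdots F_{h+1}v_h.$$

For $h<G-1$, the relevant entry of the $h$th term, multiplied by $A^{m-1}$, equals

$$\sum_s(\mathbb W_{h+1}^+v_h)(s)\cdot\Pr\nolimits_M(\text{continuation}\mid s_{h+1}=s),$$

where the continuation follows $\sigma$ after $\tau_h$. The absolute values of these numbers sum over continuations to at most $\|v_h\|_1/\gamma$. For $h=G-1$ the same bound holds because $A^{m-1}\le1/\gamma$. Therefore

$$d_{TV}(P_M^\sigma,P_{M^*}^\sigma)\le\frac1{2\gamma}\sum_h\mathcal E_h(M,\sigma).\tag{8}$$

In the other direction, $v_h=F_h(f_{h-1}^*-f_{h-1})+(f_h-f_h^*)$. For any vector $v$ and any choice of actions $a(o)$, we have $\sum_o\|F_h(o,a(o))v\|_1\le\|v\|_1/\gamma$. Hence $\mathcal E_h\le\Delta_h/\gamma+\Delta_{h+1}$.

Here $\Delta_0=0$, and $\Delta_i\le2d_{TV}(P_M^{\sigma^{(i)}},P_{M^*}^{\sigma^{(i)}})$ for $i\ge1$. If $m=1$, windows contain no actions, so $\sigma^{(i)}$ may be replaced by $\sigma$. By (1), (7) and Cauchy–Schwarz, $\sum_{j<k}\Delta_i(M,\sigma_j)\le\Lambda$. We conclude that

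$$\sum_{j<k}\mathcal E_h(M,\sigma_j)\le2\Lambda/\gamma\qquad\text{for all }M\in\mathcal B_k.\tag{9}$$

**From past policies to the current one.** We have $f_{h-1}^*=\mathbb W_h^*x(\tau_{h-1})$, where $x(\tau_{h-1})(s)$ is the true probability of $(\tau_{h-1},s_h=s)$ under any deterministic policy agreeing with $\tau_{h-1}$. Fix $(h,o,a)$ and define the seminorm

$$N_k(u)=\sum_{\tau_{h-1}:\ (\tau_{h-1},o,a)\text{ agrees with }\sigma_k}|\langle u,x(\tau_{h-1})\rangle|\ \le\ \|u\|_\infty.$$

The part of $\mathcal E_h(M,\sigma_k)$ with $(o_h,a_h)=(o,a)$ equals $\sum_uN_k(u)$, where $u$ runs over the rows of $(F_h-F_h^*)(o,a)\mathbb W_h^*$. Each column of this matrix has $\ell_1$-norm at most $2/\gamma$, so $\sum_u\|u\|_\infty\le2S/\gamma$.

Let $\bar N_k$ and $c_k=c_k(h,o,a)$ be as in Lemma C.4. For $M=M_k$, (9) gives

$$\sum_uN_k(u)\le c_k\sum_u\bar N_k(u)\le 2c_k(1+\Lambda)/\gamma.$$

Insert this into (8). Since $d_{TV}\le1\le\gamma^{-2}(1+\Lambda)$, each $c_k$ may be truncated at $1$. Lemma C.4 then gives

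$$\sum_kd_{TV}\big(P_{M_k}^{\sigma_k},P_{M^*}^{\sigma_k}\big)\le\frac{1+\Lambda}{\gamma^2}\sum_{h,o,a}\sum_k\min\{c_k,1\}\le\frac{7(1+\Lambda)SOAH\ln(1+SK)}{\gamma^2}.$$

Lemma C.1 transfers this bound to $\sum_ke_k$, with failure probability $\delta/4$. ∎

## Appendix B. Proof of Theorem 6.1

In (a)–(c) the cost is fixed. We bound the expected violation from below by the expectation of a function of the records, averaged over instances. We may therefore fix the learner's coins and assume that it runs deterministic policies.

### B.1 Part (a)

The first action leads either to a state of cost $y$ or to a state of cost $-1$. In instance $i\in\{1,2\}$, action $i$ gives cost $y$ with probability $\theta$. The other action does so with probability $\theta+\epsilon\le1$, where $\epsilon=\frac1{10}\sqrt{\theta(1-\theta)/K}$.

By (6), action $i$ is safe, and the expected violation is at least $\epsilon$ times the expected number of plays of the other action. The two Bernoulli laws satisfy $d_H^2\le\epsilon^2/(2\theta(1-\theta))=1/(200K)$. By Lemma C.3 and (1), the two transcripts are within total variation $1/2$. The expected numbers of wrong plays in the two instances therefore sum to at least $K/2$. The average violation is at least $\epsilon K/4$.

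### B.2 Part (b)

**Construction.** The states are $g,b,u,t,v$. The observations are a blank $\circ$ and the symbols $\mathsf g,\mathsf b,\mathsf t,\mathsf v$. Let $\epsilon=1/(400\sqrt K)$ and $N=2^{H-1}$. Instance $M_w$ has a key $w\in\{0,1\}^{H-1}$.

- With probability $\epsilon$, the episode enters a *lock* at state $g$. Action $w_h$ at step $h$ keeps it at $g$. The other action moves it to $b$, which is absorbing. Each of $g,b$ emits its own symbol with probability $1/H$ and a blank otherwise. The one exception is that at step $H$, state $g$ emits $\mathsf g$ surely.
- Otherwise the episode follows a *decoy* chain that ignores the actions. It is at $t$ at one uniformly random step, at $u$ before that step, and at $v$ afterwards. State $u$ emits a blank. State $t$ emits $\mathsf g,\mathsf b,\mathsf t$ uniformly. State $v$ emits each of $\mathsf g,\mathsf b,\mathsf v$ with probability $1/H$, and a blank otherwise.

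Write $\mathbb O_s$ for the emission column of state $s$, and $\mathbf e_o$ for the unit vector of observation $o$. Then

$$\mathbf e_\circ=\mathbb O_u,\qquad \mathbf e_{\mathsf b}=H\mathbb O_b-(H-1)\mathbf e_\circ,$$

$$\mathbf e_{\mathsf t}=3\mathbb O_t-\mathbf e_{\mathsf g}-\mathbf e_{\mathsf b},\qquad \mathbf e_{\mathsf v}=H\mathbb O_v-(H-3)\mathbf e_\circ-\mathbf e_{\mathsf g}-\mathbf e_{\mathsf b}.$$

The formula for $\mathbf e_{\mathsf g}$ is like that for $\mathbf e_{\mathsf b}$, except that $\mathbf e_{\mathsf g}=\mathbb O_g$ at step $H$. So every emission matrix has an inverse of norm at most $6H$.

The cost is $X=\frac1H(1-\#\{h:o_h\ne\circ\})$. It is positive exactly when all observations are blank. This never happens in the decoy, and it never happens when $w$ is played. Thus playing $w$ is safe, and the expected violation equals the expected number of all-blank episodes.

**Information in one episode.** Let $M_0$ be the model whose lock starts at $b$. Fix a deterministic policy, so that the observation string $y$ determines the first $H-1$ actions $a(y)$. Let $p_w$, $p_0$ and $p_{\rm d}$ be the laws of $y$ in the two locks and in the decoy.

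Suppose that $y$ has $j\ge1$ non-blank symbols, all in $\{\mathsf g,\mathsf b\}$. Then

$$p_{\rm d}(y)\ge\frac1{3H}\,H^{-(j-1)}(1-3/H)^H\ge\frac{H^{-j}}{192}.$$

Also $p_0(y)\le H^{-j}$ and $p_w(y)\le H^{-j}\big(1+H\mathbf 1\{a(y)=w\}\big)$. Strings containing $\mathsf t$ or $\mathsf v$ have the same probability in all models.

We use $(\sqrt x-\sqrt{x'})^2\le(x-x')^2/(4\min\{x,x'\})$ and $\epsilon\le1/2$. The strings that are not all blank contribute to the squared Hellinger distance between $M_0$ and $M_w$ at most

$$\frac{\epsilon^2}4\sum_{y\ne\circ^H}\frac{p_0(y)^2+p_w(y)^2}{p_{\rm d}(y)}\le48\epsilon^2\Big(2+H\sum_{y:\,a(y)=w}p_w(y)\Big).$$

When $a(y)=w$, the number $p_w(y)$ is the probability of $y$ along the path that stays at $g$. The last sum therefore totals $1$ over all keys. So the bound averages to $48\epsilon^2(2+H/N)\le144\epsilon^2$.

The all-blank string has the same probability in $M_0$ and $M_w$, except for the single key $w=a(\circ^H)$. Its average contribution is at most $\epsilon/(2N)$.

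**Conclusion.** Apply Lemma C.3 with the expectation taken under $M_0$. Since $\sqrt K\le N$, the average squared Hellinger distance between the transcripts is at most

$$10K\big(144\epsilon^2+\epsilon/(2N)\big)\le0.009+0.0125<1/32.$$

Their average total variation distance is thus at most $1/4$.

Under $M_0$, the number of all-blank episodes is binomial with mean $K\epsilon(1-1/H)^H\ge\sqrt K/1200$. It is at least $\lfloor\sqrt K/1200\rfloor$ with probability at least $1/2$. Under $M_w$, this event has average probability at least $1/4$.

### B.3 Part (c)

**Construction.** Put $\theta=\theta(1)$, $\epsilon=(1-\theta)K^{-1/3}/40$ and $N=2^{H-2}$. Hidden states $g,b,u$ emit a blank. Absorbing states $g',b',u'$, *crash* and *fine* emit their names. The actions are $0$, $1$ and *probe*. The key is $w\in\{0,1\}^{H-2}$. The episode starts at $g$ with probability $\epsilon$, and at $u$ otherwise.

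- A probe sends $g$ to $g'$, sends $b$ to $b'$, and sends $u$ to a uniform state among $g',b',u'$.
- At steps $h\le H-2$, the other actions keep the state, except that action $1-w_h$ sends $g$ to $b$.
- At step $H-1$, the other actions send $g$ to *fine* and $b$ to *crash*. They send $u$ to *crash* with probability $\theta/(1-\epsilon)$, and to *fine* otherwise.

The cost is $-1$ if $o_H$ is *fine*, and $1$ otherwise.

To check the revealing condition, let $y_{g'},y_{b'},y_{u'}$ be the entries of $\mathbb W_hx$ at the windows (blank, probe, $\cdot$). Then $x_u=9y_{u'}$, $x_g=3(y_{g'}-y_{u'})$ and $x_b=3(y_{b'}-y_{u'})$. The visible states are read from $o_h$. This left inverse has norm $15$.

**Analysis.** Call an episode a *probe* if it probes before step $H$. Otherwise call it *right* or *wrong*, according to whether it plays $w$. The type is independent of the initial state, because it is decided while all observations are blank. The probabilities of cost $1$ for the three types are $1$, $\theta$ and $\theta+\epsilon$. By (6), playing $w$ is safe, and the expected violation is at least

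$$\mathbb E\big[(1-\theta)\,n_{\rm probe}+\epsilon\,n_{\rm wrong}\big].\tag{10}$$

Let $M_0$ start at $b$ in place of $g$. The conditional laws under $M_0$ and $M_w$ differ only at the first non-blank observation of an episode. Their squared Hellinger distance is $0$ in a wrong episode and at most $1$ in a right one. In a probe it is at most $\epsilon^2$, since mass at most $\epsilon$ moves between two outcomes of probability at least $1/4$.

Stop the transcript after $n=\lceil K^{2/3}\rceil$ probe episodes. Under $M_0$, the expected number of right episodes, averaged over $w$, is at most $K/N\le2^{-10}$. By Lemma C.3, the average squared Hellinger distance between stopped transcripts is at most $10(n\epsilon^2+K/N)<1/32$. Their average total variation distance is at most $1/4$.

So with average $M_w$-probability at least $1/2$, the stopped transcript has no right episode. In that case, either there are $n$ probes, or all $K$ episodes are probes or wrong. Either way the bracket in (10) is at least $\epsilon K$. The expected violation is at least $\epsilon K/2$.

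### B.4 Part (d)

Take a segment of laws whose endpoints lie in $\mathcal C$ and which leaves $\mathcal C$. By property 3, we can shorten it so that $\nu_t=(1-t)\nu_0+t\nu_1$ lies in $\mathcal C$ exactly for $t\in\{0,1\}$.

The states of the MDP are the support points of $\nu_0$ and $\nu_1$. Action $a\in\{0,1\}$ draws the next state from $\nu_a$. Put $n=H-1$ and $\epsilon=(1-\theta(1/8))/16$. Given $\pi_k$, the adversary computes $t_h=\Pr(a_h=1)$ for $h\le n$ and distinguishes two cases.

*Case 1: some $t_h$ lies in $[\epsilon,1-\epsilon]$.* The adversary sets $X_k=s_{h+1}$. Then $\mu_k=\nu_{t_h}$, and the violation is at least

$$c_1=\min_{t\in[\epsilon,1-\epsilon]}d_{TV}(\nu_t,\mathcal C)>0.$$

Every fixed action string has cost law $\nu_0$ or $\nu_1$, and so is safe.

*Case 2: no $t_h$ lies in $[\epsilon,1-\epsilon]$.* Let $v_h$ be the more likely action at step $h$. The adversary sets

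$$X_k=\frac14-\frac1n\#\{h\le n:a_h\ne v_h\}.$$

By Markov's inequality, $\Pr(X_k\ge1/8)\ge1-8\epsilon$. By (6), the violation is at least $8\epsilon$. A fixed string is unsafe only if it differs from $v$ in fewer than $n/4$ places. By Hoeffding's inequality, such strings form at most an $e^{-n/8}$ fraction of all strings.

Since $K<e^{n/8}$, some string is safe in every episode. The violation is at least $K\min\{c_1,8\epsilon\}$. ∎

## Appendix C. Useful Lemmas

**Lemma C.1.** *Let $Y_k\in[0,1]$ be adapted. Each of the two sums $\sum_kY_k$ and $\sum_k\mathbb E[Y_k\mid\text{past}]$ is, with probability at least $1-\delta$, at most twice the other plus $2\ln(1/\delta)$.*

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$ and $e^y\le1+2y$. So $\exp\sum_k(\frac12\mathbb E[Y_k\mid\text{past}]-Y_k)$ and $\exp\sum_k(Y_k-2\mathbb E[Y_k\mid\text{past}])$ have mean at most $1$. Apply Markov's inequality. ∎

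**Lemma C.2** (cf. Csiszár, 1975). *Let $\Phi(Q)=\mathrm{KL}(Q\|P)+\phi(Q)$ with $\phi$ convex. Let $Q'$ minimize $\Phi$ over a convex set containing $Q^*$, where $\Phi(Q^*)<\infty$. Then $\mathrm{KL}(Q^*\|Q')\le\Phi(Q^*)-\Phi(Q')$.*

*Proof.* For $Q^t=(1-t)Q'+tQ^*$, we have the identity

$$(1-t)\mathrm{KL}(Q'\|P)+t\,\mathrm{KL}(Q^*\|P)=\mathrm{KL}(Q^t\|P)+(1-t)\mathrm{KL}(Q'\|Q^t)+t\,\mathrm{KL}(Q^*\|Q^t).$$

Hence $\Phi(Q')\le\Phi(Q^t)\le(1-t)\Phi(Q')+t\Phi(Q^*)-t\,\mathrm{KL}(Q^*\|Q^t)$. Rearrange, divide by $t$, and let $t\downarrow0$. ∎

**Lemma C.3** (cf. Jayram, 2009; Foster et al., 2024). *Let $P$ and $Q$ be laws of a discrete sequence $(Y_1,\dots,Y_n)$. Let $\epsilon_i$ be the squared Hellinger distance between their conditional laws of $Y_i$ given $Y_{<i}$. Then $d_H^2(P,Q)\le10\,\mathbb E_P\sum_i\epsilon_i$.*

*Proof.* Under $P$, the process $Z_i=\sqrt{Q(Y_{\le i})/P(Y_{\le i})}$ satisfies $\mathbb E[Z_i\mid Y_{<i}]=Z_{i-1}(1-\epsilon_i)$. Let $T$ be the first $i$ with $Z_i>2$, or $n$ if there is none. Then

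$$x:=1-\mathbb EZ_T\le2\,\mathbb E\sum_i\epsilon_i.$$

Since $\mathbb EZ_T^2\le1$, we have $\mathbb E(Z_T-1)^2\le2x$. Since $z\le2(z-1)^2$ for $z>2$, it follows that $\mathbb E[Z_T\mathbf 1\{Z_T>2\}]\le4x$. Thus $\mathbb EZ_n\ge\mathbb E[Z_T\mathbf 1\{Z_T\le2\}]\ge1-5x$, and $d_H^2(P,Q)=1-\mathbb EZ_n\le5x$. ∎

The last lemma plays the role of the $\ell_1$-eluder bound of Liu et al. (2022).

**Lemma C.4.** *Let $N_1,\dots,N_K$ be seminorms on $\mathbb R^d$, with $d\le S$ and $N_k\le\|\cdot\|_\infty$. Put $\bar N_k=\|\cdot\|_\infty/S+\sum_{j<k}N_j$ and $c_k=\max_{u\ne0}N_k(u)/\bar N_k(u)$. Then $\sum_k\min\{c_k,1\}\le7S\ln(1+SK)$.*

*Proof.* Let $V_k=\int e^{-\bar N_k(u)}du$. Since $\bar N_{K+1}\le(1+SK)\bar N_1$, we have $V_{K+1}\ge(1+SK)^{-d}V_1$.

Suppose $c_k>0$. Choose $u_0$ with $\bar N_k(u_0)=1$ and $N_k(u_0)=c_k$. By Hahn–Banach, there is a linear $\varphi$ with $|\varphi|\le N_k$ and $\varphi(u_0)=c_k$.

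Under the density $e^{-\bar N_k}/V_k$, let $p$ be the mass of the slab $\{|\varphi|<c_k/2\}$. The slab and its translates by $\pm u_0$ are disjoint, and each translate has mass at least $p/e$. So $p\le e/(e+2)$, and

$$\frac{V_{k+1}}{V_k}=\mathbb E\,e^{-N_k}\le1-\frac2{e+2}\big(1-e^{-c_k/2}\big)\le1-\frac{\min\{c_k,1\}}7.$$

This also holds when $c_k=0$. Take logarithms and sum over $k$. ∎
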